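\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\bar F}

\begin{document}

\title{A One-Half Rule for Information Brokers\\ in Covered Markets with a Wide Price Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information broker elicits consumers' tastes, charges fees, and privately recommends prices to any number of competing retailers, who may disobey. We study covered markets in which relative tastes have a bounded density that is positive and continuous inside a convex support. We take the limit in which the price ceiling is large and each retailer has captive customers of vanishing mass but non-vanishing revenue. In this limit the broker can approximate every incentive-compatible, individually rational outcome in which no retailer serves more than half of the consumers. He therefore earns the multiproduct monopoly revenue in every symmetric market. The bound of one half is exact: if some type is indifferent among all products, then efficiency is compatible with privacy protection if and only if no retailer is the favorite of a majority, even when subsidies are allowed. For a Hotelling market with a dominant retailer, a log-concave density and a concave revenue curve, we find the optimal limiting outcome. There, retail competition lowers both total surplus and the rents of consumers with strong preferences, the opposite of what happens with two prices.
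\end{abstract}

\section{Introduction}

Online platforms advise independent retailers on what to charge each customer. If the platform knows the customer's tastes, it can use this advice to bring every consumer to the product that suits her best. Privacy protection removes that knowledge. The platform, which we call the \emph{broker}, must then ask. The consumer may lie to obtain a discount, and the retailers may ignore the advice. What can the broker still achieve, and how does the answer depend on the structure of the retail market?

Chen and Yamashita \cite{CY} formulated this problem. They solve it for two retailers, two admissible prices, and uniformly distributed consumers who all favor the same retailer. They find that retail competition restrains the broker: compared with a monopoly, allocations are more efficient and information rents are higher. They leave open continuous prices, general distributions, and markets in which consumers disagree about the better product. They suspect that the last case is inherently a multi-parameter mechanism design problem.

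This paper allows any number of retailers, multidimensional and correlated tastes, and a continuum of prices. The market is covered, and relative tastes have a well-behaved density on a convex set (Assumption \ref{as:tastes}). We study the limit in which the price ceiling is large relative to taste differences. We also give each retailer a few captive customers. Their mass tends to zero, and the revenue from them may be any positive amount, however small (Assumption \ref{as:limit}). In this setting we obtain three sets of results.

First, \emph{competition does not restrain the broker as long as no retailer is to serve more than half of the market} (Theorem \ref{thm:main}). Every such outcome that the owner of all the products could implement, including arbitrary menus of lotteries, can be approximated with price recommendations that the retailers willingly follow. In every symmetric market the broker thus approaches the revenue of the optimal multiproduct monopoly mechanism, whatever form that mechanism takes.

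Second, \emph{one half is the exact threshold for efficiency} (Theorem \ref{thm:eff}). Suppose that some type of consumer is indifferent among all products. Then first-best surplus can be approached under privacy protection if and only if no retailer is the favorite of a majority. The impossibility applies even to a benevolent broker with unlimited subsidies. A duopoly can therefore be efficient only when it is exactly balanced. With three or more retailers, substantial asymmetries are harmless.

Third, we determine what dominance does to a revenue-maximizing broker on the Hotelling line. When consumers disagree about the better product and the monopoly solution is unique, he approaches the monopoly revenue if and only if neither product's ``sure'' clientele under monopoly is more than twice the other's (Theorem \ref{thm:two}). In the dominant-retailer market of \cite{CY}, we find the optimal limiting outcome for every smooth log-concave density with a concave revenue curve (Theorem \ref{thm:dom}). Both welfare conclusions of the two-price model are reversed. To keep the dominant retailer obedient, the broker sends \emph{more} consumers to the inferior product than a monopolist would. Every consumer who would earn a rent under monopoly earns strictly less.

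\subsection{Related Works}

The closest work is \cite{CY}, whose timing and incentive constraints we keep. Much of the literature on market segmentation gives the designer direct access to tastes: see Bergemann, Brooks and Morris \cite{BBM15} for monopoly, Elliott et al.\ \cite{EGKL} for oligopoly, and Bergemann and Bonatti \cite{BB} for platforms. In Ali, Lewis and Vasserman \cite{ALV} the consumer discloses hard evidence, and in Ichihashi \cite{Ich} she commits to a disclosure rule. Our consumer can lie and then buy whichever product she likes. Bonatti, Dahleh and Horel \cite{BDH} combine elicitation and obedience in linear-quadratic games, where the private information belongs to the firms themselves.

Our construction borrows from homogeneous-good price competition. Captive customers support dispersed high prices in Varian \cite{Var}. Bergemann, Brooks and Morris \cite{BBM21} show that very few of them suffice when firms receive correlated signals, and Baye and Morgan \cite{BM} sustain high prices with heavy-tailed mixed strategies on an unbounded range. The equal-revenue tails and the use of captives as an anchor come from these papers. With bounded values and no captives, homogeneous-good profits are zero under every information structure \cite{JS,XZZ}. Lemma \ref{lem:cap} adapts the uniform price cut used in \cite{BBM21,XZZ}. These papers concern price levels. We ask which allocations of differentiated goods are possible when tastes must be elicited.

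Our benchmark is the multiproduct monopolist. Thanassoulis \cite{Tha} shows that such a seller can gain from lotteries, and the fifty-fifty lottery on the Hotelling line is studied by Balestrieri, Izmalkov and Leao \cite{BIL} and Loertscher and Muir \cite{LM}. Finally, Theorem \ref{thm:eff} recalls the results of Myerson and Satterthwaite \cite{MS} and Cramton, Gibbons and Klemperer \cite{CGK}, in which efficiency requires that ownership not be too concentrated. Their obstacle is a budget deficit, whereas ours cannot be removed by a subsidy.

\section{Preliminaries}

There are $n\ge2$ sellers $S_1,\dots,S_n$ with zero costs, and a unit mass of consumers with unit demand. Consumer $x\in\R^n$ values the product of $S_i$ at $V+x_i$. Tastes have a distribution $\Lambda$ with compact support $X$. Let $\theta(x)=(x_1-x_n,\dots,x_{n-1}-x_n)$ be the \emph{relative taste}, let $\Theta=\theta(X)$, and let $D=\max_{x\in X}\max_{i,j}(x_i-x_j)$.

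\begin{assumption}\label{as:tastes}
The set $\Theta$ is convex. The relative taste has a bounded density $f$, which is continuous and positive in the interior of $\Theta$.
\end{assumption}

Examples are the Hotelling line and independent tastes with continuous positive densities on compact intervals.

Prices lie in $[0,H]$, with $H>D$. As in \cite{CY}, the market is covered: $V+x_i>H$ for all $i$ and $x$. Each seller also has a mass $\ell$ of captive customers outside the platform, who buy from him at any admissible price. They arrive without a recommendation and pay the list price $H$. The broker recommends $H$ by staying silent, so a seller cannot distinguish such a consumer from a captive.

The timing is as follows.
\begin{enumerate}
\item The broker commits to a recommendation rule $\pi$, consumer fees $m_c(\cdot)$, and lump-sum seller fees $m_i$.
\item The consumer reports a type $x'$ and pays $m_c(x')$.
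\item A price vector $p$ is drawn from $\pi(\cdot|x')$, and $p_i$ is privately recommended to $S_i$.
\item The sellers set prices. The consumer sees all of them and buys her best offer.
\end{enumerate}
The rule $\pi$ also names the seller $\iota$ from whom a truthful consumer buys. He must maximize $x_j-p_j$, so this only breaks ties. Our results hold however the ties created by a deviation are broken. We write $P=p_\iota$ for the transaction price.

\textbf{Sellers' Payoff.} \emph{Obedience} requires that, for each $i$ and each measurable $\phi:[0,H]\to[0,H]$,
\begin{equation}\label{eq:ob}
\E\big[p_i\one\{\iota=i\}\big]+\ell H\ \ge\ \E\big[\phi(p_i)\one\{S_i\text{ sells at prices }(\phi(p_i),p_{-i})\}\big]+\ell\phi(H).
\end{equation}
The fee $m_i$ extracts the revenue that $S_i$ earns on the platform.

\textbf{Consumer Payoff.} Consumer $x$ who reports $x'$ obtains
\[
U(x,x')=V+\E_{\pi(\cdot|x')}\Big[\max_j\,(x_j-p_j)\Big]-m_c(x').
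\]
Her \emph{rent} is $u(x)=U(x,x)$. Under privacy protection we require
\begin{equation}\label{eq:ic}
u(x)\ge U(x,x')\quad\text{and}\quad u(x)\ge0\qquad\text{for all }x,x'\in X.
\end{equation}
A mechanism is \emph{feasible} if it satisfies \eqref{eq:ob} and \eqref{eq:ic}. Fees may have either sign.\footnote{This strengthens the impossibility results. In the mechanisms that we construct, total payments differ from $V$ by an amount bounded uniformly in $H$. The fees are therefore nonnegative, as \cite{CY} require, once $V-H$ is large enough.}

\textbf{Broker's problem.} Let $q_i(x)=\Pr(\iota=i|x)$, and let $\tau(x)=m_c(x)+\E[P|x]-V$ be the total payment net of $V$. Then $u(x)=x\cdot q(x)-\tau(x)$. Net of the constant $V$, the broker's revenue is $\E\tau$ and total surplus is $\E[x\cdot q]$. Let $R(H)$ be the supremum of revenue over feasible mechanisms. The \emph{share} of $S_i$ is $\sigma_i=\E q_i$.

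\textbf{Monopoly benchmark.} An \emph{outcome} is a measurable pair $(q,\tau)$, with each $q(x)$ a probability vector, such that
\[
u(x):=x\cdot q(x)-\tau(x)\ \ge\ x\cdot q(x')-\tau(x')\qquad\text{for all }x,x'\in X.
\]
It is \emph{individually rational} if $u\ge0$. The individually rational outcomes are those available to an owner of all the products who serves every consumer. Every feasible mechanism induces one. Let $R^M$ be the largest revenue among them, so that $R(H)\le R^M$.

We use some standard facts on convex functions \cite[Theorems 10.9, 24.5, 25.5]{Roc}. The rent extends to the convex function $\sup_{x'}\{x\cdot q(x')-\tau(x')\}$ on $\R^n$, which is $1$-Lipschitz in the maximum norm. Its subgradients depend only on $\theta$, and $q(x)$ is one of them, so $q=\nabla u$ almost surely. Any sequence of outcomes with bounded rents has a subsequence along which rents converge uniformly, and allocations almost surely, to those of an outcome. In particular $R^M$ is attained.

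\textbf{A wide price range.} We fix $\Lambda$ and consider covered markets indexed by $H$.

\begin{assumption}\label{as:limit}
As $H\to\infty$, the captive mass $\ell=\ell(H)$ satisfies $\ell\to0$ and $\liminf \ell H>0$.
\end{assumption}

An outcome is \emph{attainable} if there are feasible mechanisms, one for each large $H$, whose allocations converge to $q$ in $L^1(\Lambda)$ and whose rents converge to $u$ uniformly. Revenue and surplus then converge as well. Both assumptions are maintained throughout.

\section{Privacy Protection and Competition}

\subsection{Without Privacy Protection}

\begin{proposition}
If the broker observes $x$, he can implement the efficient allocation and collect the entire surplus.
\end{proposition}

Indeed, he recommends that the consumer's favorite seller charge his lead over the runner-up, and that all other sellers charge zero. These prices form a Bertrand equilibrium for each $x$, so they are obeyed. Fees take the remaining surplus. Thus market structure is irrelevant without privacy protection.

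\subsection{With Privacy Protection}

This scheme fails when tastes are private, because a consumer can name the wrong favorite and obtain her true favorite for free. Our main result shows that the broker nevertheless has a great deal of freedom.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:tastes} and \ref{as:limit}, every individually rational outcome with $\max_i\sigma_i\le\frac12$ is attainable.
\end{theorem}

\begin{corollary}\label{cor:sym}
Under the same assumptions, if some optimal monopoly outcome gives no seller a share above $\frac12$, then $R(H)\to R^M$. This holds whenever $\Lambda$ is invariant under permutations of the sellers.
\end{corollary}

For the second sentence, average an optimal outcome over all permutations. The result is optimal and has shares $1/n$.

Let $\sigma_i^*$ be the probability that $S_i$ is the consumer's favorite.

\begin{theorem}\label{thm:eff}
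Suppose that Assumptions \ref{as:tastes} and \ref{as:limit} hold and that $0\in\Theta$, so that some type $x^0$ is indifferent among all products.
\begin{enumerate}
\item[(i)] If $\max_i\sigma_i^*\le\frac12$, an efficient outcome is attainable. If moreover $0$ is interior to $\Theta$, then for every large $H$ some feasible mechanism is exactly efficient.
\item[(ii)] If $\max_i\sigma_i^*>\frac12$, there is $c>0$ such that, for every large $H$, every feasible mechanism falls short of first-best surplus by at least $c$.
\item[(iii)] There is a constant $C$, depending only on $\Lambda$, such that every attainable outcome with $\sigma_i>\frac12$ satisfies
\[
\E\tau-\tau(x^0)\ \ge\ \frac{(2\sigma_i-1)^2}{16\,C}.
\]
\end{enumerate}
\end{theorem}

By (iii), the bound in Theorem \ref{thm:main} cannot be raised in any such market. For example, giving all consumers the same lottery is attainable exactly when the lottery puts at most $\frac12$ on each product.

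\subsubsection{Idea of the proof}

A seller refrains from raising his price only if enough of his customers are close to switching. But each of those customers tempts some rival to cut his price. Adding up these two constraints shows that a seller can outsell all his rivals together only if, at the margin, he charges more than they do.

Privacy protection rules out such a premium in an efficient market. All types must then pay the same expected total. If a consumer were sometimes shown a product cheaper than the one she buys, the indifferent type would imitate her and take the cheaper one. So the favorite is always the cheapest, and he cannot serve a majority.

For the converse, when no share exceeds $\frac12$ the sales can be divided into duels in which the two sellers win equally often. The broker decides who should win. He then draws the winner's price from a heavy-tailed distribution, and the rival's price so that the winner does not gain by charging more. Usually the gap is so wide that every type prefers the intended winner, which lets the broker carry out any lottery. The rare close contests are filled with nearly indifferent consumers. A seller never knows whether he is meant to win or lose, except at the list price, where the captives keep him from cutting. Fees offset the expected retail price.

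\subsection{Effect of Market Structure}\label{sec:hot}

A \emph{Hotelling market} has $n=2$ and $x=(\theta/2,-\theta/2)$, with $f$ continuous on $\Theta=[\underline\theta,\bar\theta]$. Let $F$ be the distribution function and $\bF=1-F$. In the notation of \cite{CY}, a consumer at location $\xi\in[0,1]$ has $\theta=V_1-V_2+t(1-2\xi)$.

For $z_1\le z_2$, the \emph{outcome with cutoffs $(z_1,z_2)$} sends types above $z_2$ to $S_1$, types below $z_1$ to $S_2$, and the remaining types to each seller with probability $\frac12$. Its rents are
\begin{equation}\label{eq:rent}
u(\theta)=\tfrac12(\theta-z_2)^++\tfrac12(z_1-\theta)^+ .
\end{equation}
The monopolist uses cutoffs $(b,a)$, where $a$ maximizes $z\bF(z)$ and $b$ maximizes $-zF(z)$ on $\Theta$ (see \cite{BIL,LM}, or \eqref{eq:rev} below). The masses $\bF(a)$ and $F(b)$ are the two products' \emph{sure clienteles}.

\begin{theorem}\label{thm:two}
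Under Assumptions \ref{as:tastes} and \ref{as:limit}, consider a Hotelling market with $\underline\theta<0<\bar\theta$ in which $a$ and $b$ are unique. If
\[
\tfrac12\ \le\ \bF(a)/F(b)\ \le\ 2,
\]
then $R(H)\to R^M$. Otherwise $\limsup R(H)<R^M$.
\end{theorem}

With uniform consumers, the condition is $|V_1-V_2|\le t/3$. The market of \cite{CY} has $V_1-V_2=t$, that is, $\underline\theta=0$, and there $b=0$. To describe its solution, define
\[
\psi(z)=z^+f(z)+F(z)-\bF(z).
\]

\begin{theorem}\label{thm:dom}
Under Assumptions \ref{as:tastes} and \ref{as:limit}, consider a Hotelling market with $\underline\theta=0$. Suppose that $f$ is log-concave and continuously differentiable on $(0,\bar\theta)$, and that $z\bF(z)$ is concave on $\Theta$. Then the equations
\begin{equation}\label{eq:cut}
\psi(z_1)+\psi(z_2)=0,\qquad
\frac{z_1f(z_1)+F(z_1)}{\psi'(z_1)}=\frac{z_2f(z_2)-\bF(z_2)}{\psi'(z_2)}
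\end{equation}
have a unique solution in $(0,\bar\theta)^2$. It satisfies $0<z_1<a<z_2$, and
\[
R(H)\ \to\ \tfrac12\big[z_2\bF(z_2)-z_1F(z_1)\big].
\]
The outcome with cutoffs $(z_1,z_2)$ is attainable, and the outcomes of all asymptotically optimal mechanisms converge to it.
\end{theorem}

\subsection{Welfare effects of privacy protection}

Theorem \ref{thm:eff} identifies the markets in which a loss from privacy protection is unavoidable. When no seller is favored by a majority, any remaining loss reflects the broker's objective, and a benevolent broker could eliminate it in the limit. When one seller is favored by a majority, no choice of fees and recommendations can do so.

Theorem \ref{thm:dom} describes a revenue-maximizing broker. Competition moves both cutoffs against the dominant seller. Since everyone prefers that seller, total surplus is strictly lower than under monopoly. By \eqref{eq:rent}, every type above $a$ is strictly worse off. Types below $z_1$ receive the inferior product for sure, together with a positive rent.

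\begin{example}
Take the uniform market of \cite{CY}, so that $\theta$ is uniform on $[0,2t]$. Then $a=t$, $z_1=t/6$ and $z_2=7t/6$. The monopolist gives the lottery to locations in $(\frac12,1)$, whereas the broker gives it to locations in $(\frac5{12},\frac{11}{12})$. In units of $t/144$, the limiting payoffs are as follows.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
 & Revenue net of $V$ & Consumer rents & Surplus lost\\
\midrule
No privacy protection & 72 & 0 & 0\\
Privacy protection, monopoly & 36 & 18 & 18\\
Privacy protection, duopoly & 34 & 13 & 25\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

With two prices, the relevant temptation of $S_1$ is to cut his price and win back diverted consumers, and this limits diversion. With a wide price range, the broker must also deter $S_1$ from raising his price, without making a cut profitable for $S_2$. He does so by reducing the share of $S_1$, which requires more diversion.

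\section{Discussions}

\paragraph{Further Considerations on the Price Range.} Our possibility results use retail prices that are large relative to taste differences, and they use the captives to support the top of the price distribution. As in \cite{CY}, the broker selects the equilibrium. We do not characterize the optimum for a fixed small ceiling or for $\ell=0$. In particular, we do not solve the symmetric model with two prices. The impossibility results and the upper bounds on revenue need only $\ell\to0$, so they also hold with no captives.

\paragraph{Further Considerations on Dominant Sellers.} When the ratio in Theorem \ref{thm:two} exceeds two, Lemma \ref{lem:hot} gives an upper bound on revenue, but we have not shown that it is attained. The exact second best with a majority seller and $n\ge3$ also remains open.

\section{Proof of Theorem \ref{thm:main}}

Section \ref{sec:safe} gives a condition on prices that guarantees truth-telling. Section \ref{sec:constr} constructs such prices, and Section \ref{sec:obey} verifies obedience.

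\subsection{Truth-Telling}\label{sec:safe}

For $z\in\R^n$, a \emph{posted-price outcome} assigns $x$ to a maximizer $i$ of $x_i-z_i$ and charges $z_i$ plus a constant. We denote its allocation by $q^z$.

A \emph{mixture} is a finite list of outcomes $(q^h,\tau^h)$ with weights $\omega_h$ that sum to one. Its average is an outcome. Its \emph{sales measure} is the measure $\omega_hq^h_i(x)\Lambda(dx)$ on triples $(h,x,i)$. A price vector $p$ is \emph{safe} for the sale $(h,x,i)$ if one of the following holds:
\begin{enumerate}
\item[(a)] $p_j-p_i\ge D$ for all $j\ne i$;
\item[(b)] component $h$ is a posted-price outcome with vector $z$, and $p_j-z_j\ge p_i-z_i$ for all $j$.
\end{enumerate}

\begin{lemma}\label{lem:safe}
Let the average $(q,\tau)$ of a mixture be individually rational, and attach a random safe price vector to almost every sale. With fees $m_c(x)=V+\tau(x)-\E[P|x]$, this defines a mechanism that satisfies \eqref{eq:ic} and induces $(q,\tau)$.
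\end{lemma}

\begin{proof}
On the remaining null set of sales, recommend $0$ to $S_i$ and $H$ to the others, which is safe. Given report $x$, draw $h$, then $\iota=i$, then the prices. Under (a) or (b), $S_i$ is a best choice for type $x$.

Type $y$ who reports $x$ obtains the expectation of $\max_j(y_j-p_j)+p_i-\tau^h(x)$. Under (a) this expression equals $y_i-\tau^h(x)$. If $h$ is not a posted-price outcome, its conditional expectation is therefore $y\cdot q^h(x)-\tau^h(x)\le u^h(y)$. If $h$ is a posted-price outcome, then under either (a) or (b) the expression is at most $\max_j(y_j-z_j)+z_i-\tau^h(x)=u^h(y)$. Equality holds when $y=x$. Averaging over $h$ completes the proof.
\end{proof}

We prove a slightly stronger statement than Theorem \ref{thm:main}, which is needed for Hotelling markets. The theorem is the case in which the part priced in advance is empty.

\begin{proposition}\label{prop:gen}
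Let an individually rational outcome be the average of a mixture. Suppose that a part of the sales measure is priced in advance, with safe prices that are bounded and independent of $H$, and that no deviation raises a seller's revenue on that part. Let $\hat\sigma_i$ be the mass of the remaining sales of $S_i$. If $2\hat\sigma_i\le\sum_j\hat\sigma_j$ for all $i$, then the outcome is attainable.
\end{proposition}

\subsection{Construction of the Recommendations}\label{sec:constr}

\textbf{Nearly indifferent consumers.} Choose $z\in\R^n$ with $\theta(z)$ interior to $\Theta$ and $\max_iz_i=0$. Then $-D\le z_i\le0$. We call $p_i-z_i$ the \emph{level} of the price $p_i$. Put
\[
\gamma_{ij}(x)=(x_i-z_i)-(x_j-z_j)\in[-2D,2D].
\]
Choose the unit of money so small that all relative tastes with $\max_{i,j}\gamma_{ij}\le2$ are interior to $\Theta$. On this compact set, $f\ge\beta$ for some $\beta>0$. Let $d=\lceil 2D\rceil$.

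For $i\ne j$, restrict $\Lambda$ to the types with $\gamma_{ij}\in[0,1]$ and $\gamma_{il}\in[1,2]$ for $l\ne i,j$, and multiply it by $\beta/f$. This gives a measure $\Lambda_{ij}\le q_i^z\Lambda$ under which $\gamma_{ij}$ has constant density $\beta$ on $[0,1]$.

\textbf{Duels.} Fix $\varepsilon\in(0,1]$. Let $r_i=\hat\sigma_i+2\varepsilon\le3$ and $r=\sum_ir_i$, so that $0<r_i\le r/2$. Divide a circle of length $r$ into arcs of lengths $r_i$. Let $w_{ij}$ be the length of the set of points in arc $i$ whose antipode is in arc $j$. Then
\[
w_{ij}=w_{ji}\ge0,\qquad w_{ii}=0,\qquad \textstyle\sum_jw_{ij}=r_i .
\]

\textbf{Constants.} Define, in this order,
\begin{gather*}
\kappa=\min\Big\{1,\frac{\varepsilon\beta}9\Big\},\qquad
\eta=1-\frac{2}{1+\sqrt{1+\kappa/2}},\\
\alpha=\frac{\eta\kappa\min_jr_j}{48\,r}<\frac12,\qquad
K=\max\Big\{\frac{3D}{\varepsilon},\frac{96(d+1)}{\kappa\eta}\Big\}.
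\end{gather*}
They do not depend on $H$, and $\kappa K\ge96(d+1)$. From now on $H$ is large. For $v\in\R$, let $\lfloor v\rfloor$ be the largest point of the lattice $H+\mathbb Z$ that does not exceed $v$. Let $\mathcal K$ be the set of lattice points in $[K,H-1]$. For $k\in\mathcal K$, put
\[
g_k=c_0\,k^{-3-\alpha},\qquad\text{with $c_0$ chosen so that }\sum_{k\in\mathcal K}kg_k=1 .
\]
Then $c_0\le(K+1)^{2+\alpha}$ and $\bar g:=\sum_kg_k\le1/K$.

\textbf{Perturbation.} Add to the mixture the posted-price outcome $q^z$ with weight $\varepsilon$. For each $i$, add the outcome that sends everyone to $S_i$, with weight
\[
r_i(1+z_i\bar g)-\hat\sigma_i-\varepsilon\,\E q_i^z\ \in\ [\varepsilon-3D/K,\ 2\varepsilon]\subset[0,2\varepsilon].
\]
In each added outcome, set payments so that the lowest rent is zero. We renormalize the weights only at the end. The unpriced sales of $S_i$ now have mass $r_i(1+z_i\bar g)$.

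\textbf{States.} Select a \emph{winner} $i$, a \emph{rival} $j$ and a level $k\in\mathcal K$ with mass $w_{ij}g_k(k+z_i)$. The other sellers are \emph{bystanders}. The total mass with winner $i$ is $r_i(1+z_i\bar g)$, as required. The winner is recommended level $k$. Draw $W\ge k$ with
\begin{equation}\label{eq:W}
\Pr(W\ge v)=\frac{k+z_i}{v+z_i}\ \le\ \frac kv\qquad(v\ge k).
\end{equation}
There are three kinds of states.
\begin{itemize}
\item \emph{Close:} $W<\min\{H,(1+\kappa)k\}$. The rival is recommended level $\lfloor W\rfloor$. The consumer is drawn from $\Lambda_{ij}$ conditional on $\gamma_{ij}=W-\lfloor W\rfloor$.
\item \emph{Wide:} $(1+\kappa)k\le W<H$. The rival is recommended level $\lfloor W\rfloor-d$. The consumer is specified below.
\item \emph{Top:} $W\ge H$. Every seller but the winner is recommended the price $H$. The consumer is drawn from $\Lambda_{ij^*}$, normalized. Here $j^*$ is a seller with $z_{j^*}=0$ if $z_i<0$, and $j^*=j$ otherwise.
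\end{itemize}
In close and wide states, each bystander independently draws a lattice point $Y\ge2k$ with probability proportional to $Y^{-1-\alpha}$. He is recommended level $Y$ if $Y<H$, and the price $H$ otherwise. The normalizing sum is at least $(2k+1)^{-\alpha}/\alpha$, so
\begin{equation}\label{eq:Y}
\Pr(Y=y\,|\,k)\le2\alpha k^\alpha y^{-1-\alpha}.
\end{equation}
Every recommendation is either a level in $\mathcal K$ or the price $H$.

The consumers in close and top states are taken from the added component $q^z$. We check that there are enough of them. For a pair $(i,j)$, the density of $W-\lfloor W\rfloor$ over close states is at most $w_{ij}\sum_kg_k(\kappa k+1)\le2\kappa w_{ij}$. Top states with winner $i$ have mass at most $r_i\sum_kk^2g_k/H$, which is below $\kappa r_i$ for large $H$. So the consumers used for winner $i$ form a measure of at most
\[
(3\kappa r_i/\beta)\,q_i^z\Lambda\ \le\ \varepsilon q_i^z\Lambda .
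\]
All other unpriced sales of $S_i$ have the same total mass as the wide states with winner $i$. Match them to those states independently.

These prices are safe. In close and top states all levels are at least $k$, so (b) holds. In wide states every other price exceeds the winner's by at least $\kappa k-1-d-D\ge D$, so (a) holds.

\subsection{Verification of Obedience}\label{sec:obey}

A seller's \emph{reservation level} in a state is the highest level at which he would be a best choice, given the other prices. The winner's reservation level is at most any other seller's level plus the corresponding $\gamma_{il}$. Hence it is at most $W$ in close and wide states. The reservation level of a loser $l$ is at most $k-\gamma_{il}$. This is at most $k$ in close and top states, and at most $k+d$ in wide states. Below we resolve ties in favor of the deviator.

\begin{lemma}\label{lem:up}
A seller who is recommended a level in $\mathcal K$ does not gain by raising his price.
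\end{lemma}

\begin{proof}
Let $S_i$ move from level $k$ to $v>k$. He sells nothing in states that he was losing. By \eqref{eq:W}, it suffices to show that he keeps at most a fraction $\Pr(W\ge v)$ of his sales.

If $v\le H$, he can keep a sale only when $W\ge v$. If $v>H$, then $z_i<0$ and he can keep only top states. There his reservation level is at most $H+\gamma_{ij^*}$, with $\gamma_{ij^*}$ uniform on $[0,1]$. Since $H+z_i\ge1$, the fraction kept is at most
\[
\frac{k+z_i}{H+z_i}\,\big(1-(v-H)\big)^+\ \le\ \frac{k+z_i}{v+z_i}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:down}
A seller who is recommended a level in $\mathcal K$ does not gain by cutting his price.
\end{lemma}

\begin{proof}
Let $S_j$ move from level $y$ to $v<y$, where $v+z_j>0$. His sales at level $y$ have mass $r_jg_y(y+z_j)$. Let $M(v)$ be the mass of states in which he is recommended $y$, loses, and has reservation level at least $v$. The cut is unprofitable if $M(v)\le r_jg_y(y-v)(y+z_j)/(v+z_j)$. Since $z_j\le0$, it suffices to prove
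\begin{equation}\label{eq:goal}
M(v)\ \le\ N(v):=r_jg_y\frac{y(y-v)}{v}=r_jg_y\int_v^y(y/s)^2\,ds .
\end{equation}

Consider the states with rival $j$ and a given winning level $k\le y$. By \eqref{eq:W} and the symmetry of $w$, their density in $W$, at any $W\ge y$, is
\begin{equation}\label{eq:dens}
\sum_iw_{ij}g_k\Big(\frac{k+z_i}{W+z_i}\Big)^2\ \le\ r_jg_k(k/y)^2=r_jg_y(y/k)^{1+\alpha}.
\end{equation}

\textbf{Case $v>y/(1+\kappa/2)$.} As the rival in a wide state, $S_j$ has reservation level at most $(y+d+1)/(1+\kappa)+d$. As a bystander, he has reservation level at most $y/2+d$. Both are at most $y/(1+\kappa/2)$, because $\kappa y\ge96(d+1)$. So only close states with rival $j$ count. In these, $W=y+\gamma_{ij}$, and his reservation level is at most $s=k-\gamma_{ij}\in(k-1,k]$. By \eqref{eq:dens}, the density of $s$ is at most $r_jg_y(y/s)^2$. This gives \eqref{eq:goal}.

\textbf{Case $v\le y/(1+\kappa/2)$.} We bound $M(v)$ by counting all the states with $k\ge v-d$ in which he is recommended $y$ and loses. At $v=K/2$ this counts every such state, and $N$ is decreasing, so we may assume $v\ge K/2$. Then $v-d\ge v/2\ge1$. Also $y-v\ge\kappa y/3$, so
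\[
N(v)\ge r_jg_y\,\kappa y^2/(3v).
\]

First count the states in which he is the rival. For a given $k$, they are close with $W\in[y,y+1)$ or wide with $W\in[y+d,y+d+1)$. By \eqref{eq:dens}, each kind has mass at most $r_jg_y(y/k)^{1+\alpha}$. Both kinds occur only if $y<(1+\kappa)k<y+d+1$, which allows at most $d+1$ values of $k$. There are also at most $d+1$ values of $k$ in $[v-d,v+1)$. Each of these exceptional terms is at most $4r_jg_y(y/v)^2$. Comparing the other terms with an integral, the total is at most
\[
r_jg_y\Big[\int_v^y(y/s)^{3/2}ds+8(d+1)(y/v)^2\Big]
\le N(v)\Big[\frac{2}{1+\sqrt{y/v}}+\frac{48(d+1)}{\kappa K}\Big]
\le\Big(1-\frac\eta2\Big)N(v).
\]

Next count the states in which he is a bystander. Winning level $k$ has total mass at most $rkg_k$. By \eqref{eq:Y}, these states have mass at most
\[
\sum_{k\ge v/2}rkg_k\cdot2\alpha k^\alpha y^{-1-\alpha}
=2\alpha rg_yy^2\sum_{k\ge v/2}k^{-2}
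\le\frac{8\alpha rg_yy^2}{v}
\le\frac{24\alpha r}{\kappa r_j}N(v)\le\frac\eta2N(v).
\]
Adding the two bounds gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:list}
For large $H$, a seller who is recommended the price $H$ does not gain by cutting it.
\end{lemma}

\begin{proof}
At this recommendation he sells only to captives. Let $M(p)$ be the mass of platform consumers he would win at price $p<H$. We need $pM(p)\le\ell(H-p)$. In each state he can win only at a price of at most $\min\{k+d,H-1\}$; for wide states, note that $k+d\le(1+\kappa)k-1<H-1$. Thus $M(p)=0$ for $p>H-1$.

If $H/2\le p\le H-1$, at most $(d+1)(H-p)$ levels $k$ contribute, each with mass $O(H^{-2-\alpha})$. So $pM(p)\le O(H^{-1-\alpha})(H-p)$.

Now let $p<H/2$. By \eqref{eq:W} and \eqref{eq:Y}, he is recommended $H$ with probability $O((k/H)^{\alpha/2})$ given $k$. Hence
\[
pM(p)\le\sum_k rkg_k(k+d)\,O\big((k/H)^{\alpha/2}\big)=O(H^{-\alpha/2}),
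\]
whereas $\ell(H-p)\ge\ell H/2$. The implied constants do not depend on $H$ or $p$. In both cases the claim follows from $\liminf\ell H>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
Divide all platform masses by the total weight of the enlarged mixture, which lies in $[1,1+(2n+1)\varepsilon]$. This preserves Lemmas \ref{lem:up} and \ref{lem:down} and relaxes the inequality in Lemma \ref{lem:list}. The gain from a deviation is the sum of its gain on the part priced in advance and its gain on the constructed states and captives. So \eqref{eq:ob} holds, and Lemma \ref{lem:safe} gives \eqref{eq:ic}. For every large $H$ we thus have a feasible mechanism whose allocation and rents are uniformly within $O(\varepsilon)$ of the target. Let $\varepsilon\to0$ slowly as $H\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:eff}}

\subsection{Necessary Conditions}

Fix a feasible mechanism and $\delta>0$. Let $T(y)=\Pr(P>y)$. Below, $o(1)$ denotes a term that vanishes as $H\to\infty$ for fixed $\delta$, uniformly over feasible mechanisms.

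\begin{lemma}\label{lem:cap}
$T(H-\delta)=o(1)$.
\end{lemma}

\begin{proof}
Let $S_j$ deviate to $\min\{p_j,y\}$. If $P>y+D$, then $p_j>y$, and after the deviation he is the unique best choice. Summing \eqref{eq:ob} over sellers gives
\[
ny\,T(y+D)\le H\,T(y)+n\ell H .
\]
For $y\ge3H/4$, this implies $T(y+D)\le\frac23T(y)+\frac43\ell$. Iterating, $T(H-\delta)\le(2/3)^{(H/4-\delta)/D-1}+4\ell$.
\end{proof}

Let $J$ maximize $x_j-p_j$ over $j\ne1$, and let $A=(x_1-p_1)-(x_J-p_J)$. The event $B_s=\{\iota=1,\ A<s\}$ describes the customers of $S_1$ who are within $s$ of switching. Obedience requires many such customers, or a price premium on them.

\begin{lemma}\label{lem:bal}
$\displaystyle\frac{\delta^2}2\big(2\sigma_1-1-o(1)\big)\le\int_0^\delta\E\big[(p_1-p_J+2\delta)\one_{B_s}\big]\,ds$.
\end{lemma}

\begin{proof}
Fix $s\in(0,\delta]$. Let $S_1$ raise every price below or equal to $H-\delta$ by $s'<s$. He keeps all his customers outside $B_s$. Letting $s'\uparrow s$ in \eqref{eq:ob} gives
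\[
s\big(\sigma_1-T(H-\delta)\big)\le\E[(p_1+s)\one_{B_s}].
\]
Let $S_j$, $j\ne1$, deviate to $(p_j-s)^+$. He loses at most $s(\sigma_j+\ell)$ on existing customers. He gains at least $p_j-s$ on $B_s\cap\{J=j\}$. Summing over $j$ gives
\[
\E[(p_J-s)\one_{B_s}]\le s(1-\sigma_1+n\ell).
\]
Add the two inequalities, integrate over $s$, and apply Lemma \ref{lem:cap}.
\end{proof}

Truth-telling limits both quantities. Define $\hat u(x)=\sup_{x'\in X}U(x,x')$ for all $x\in\R^n$. This function is convex and nondecreasing, and it agrees with $u$ on $X$. Adding a constant to all tastes adds that constant to $\hat u$. Let $e_1$ be the first unit vector and $\hat q$ the right derivative of $\hat u$ in direction $e_1$. Then $\hat q$ depends only on $\theta$, lies in $[0,1]$, and is nondecreasing in $\theta_1$. Since $q(x)$ is a subgradient of $\hat u$ at $x$, we have $\hat q=q_1$ almost surely.

\begin{lemma}\label{lem:marg}
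For almost every $x$,
\begin{equation}\label{eq:marg}
\int_0^\delta\Pr(B_s|x)\,ds\le\int_0^\delta\big[\hat q(x)-\hat q(x-se_1)\big]\,ds .
\end{equation}
Consequently $\int_0^\delta\Pr(B_s)\,ds\le C\delta^2/2$, for a constant $C$ depending only on $\Lambda$. If $0\in\Theta$, then also
\begin{equation}\label{eq:prem}
\E\big[P-\min_jp_j\big]\le\rho:=\E\tau-\tau(x^0).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that type $x-\delta e_1$ reports $x$. Compared with type $x$, she loses $\min\{\delta,A\}$ when $\iota=1$, and nothing otherwise. Therefore
\[
\hat u(x-\delta e_1)\ge\hat u(x)-\delta q_1(x)+\E\big[(\delta-A)^+\one\{\iota=1\}\,\big|\,x\big].
\]
The last term equals the left side of \eqref{eq:marg}, so \eqref{eq:marg} follows.

Along any line parallel to the $\theta_1$-axis, the nonnegative function $\hat q(x)-\hat q(x-se_1)$ has integral at most $s$. Its expectation is therefore at most $Cs$, where $C$ is $\sup f$ times the volume of the projection of $\Theta$ along that axis. For $n=2$, take $C=\sup f$.

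Finally, type $x^0$ who reports $x$ buys the cheapest product. Her expected payment net of $V$ is then $\tau(x)-\E[P-\min_jp_j|x]$. By \eqref{eq:ic} this is at least $\tau(x^0)$. Taking expectations gives \eqref{eq:prem}.
\end{proof}

\subsection{Characterization of the Threshold}

\textbf{Part (iii).} Relabel so that $i=1$, and take $C$ to be the largest constant over relabelings. On $B_s$ we have $p_1-p_J\le P-\min_jp_j$. Lemmas \ref{lem:bal} and \ref{lem:marg} give, for every feasible mechanism,
\begin{equation}\label{eq:key}
2\sigma_1-1\le2\rho/\delta+2C\delta+o(1).
\end{equation}
Along mechanisms approaching an attainable outcome, both $\sigma_1$ and $\rho$ converge. Pass to the limit and take $\delta=(2\sigma_1-1)/(4C)$.

\textbf{Part (ii).} Let $\sigma_1^*>\frac12$. Suppose that surplus tends to the first best along feasible mechanisms with $H\to\infty$. Ties in tastes have probability zero, so the allocations converge in $L^1$ to the efficient allocation $q^0$. In particular $\sigma_1\to\sigma_1^*$.

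Along a subsequence, the functions $\hat u-\hat u(x^0)$ converge locally uniformly to a convex function. Its gradient is $q^0$ almost everywhere on the convex set $\theta^{-1}(\Theta)$. On that set it therefore equals $\max_ix_i$ plus a constant. Since $\tau=x\cdot q-u$, it follows that $\rho\to0$. Then \eqref{eq:key} gives $2\sigma_1^*-1\le2C\delta$ for every $\delta>0$, a contradiction.

\textbf{Part (i).} The efficient allocation is the posted-price allocation $q^0$, so Theorem \ref{thm:main} applies. If $0$ is interior to $\Theta$, run the construction of Section \ref{sec:constr} with $z=0$, $r_i=\sigma_i^*>0$, and $\varepsilon=1$ in the constants, and omit the perturbation. The states with winner $i$ then have mass exactly $\sigma_i^*$, and the consumers for close and top states come from $q^0$ itself. The resulting mechanism is feasible and exactly efficient. \qed

\section{Proofs of Theorems \ref{thm:two} and \ref{thm:dom}}

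\subsection{A Relaxed Problem}

In a Hotelling market, $q_1$ is nondecreasing in $\theta$. Thus $q_1(\theta)=\Pr(Z\le\theta)$ almost everywhere, for a random cutoff $Z\in\Theta$ independent of $\theta$. Let $z(\cdot)$ be its quantile function. Since $u'=q_1-\frac12$, we have $u(\theta)=\frac12\E_Z|\theta-Z|-c$ for a constant $c$. Revenue is then $\frac12\E[Z(\bF(Z)-F(Z))]+c$. The rent is lowest at a median of $Z$, so individual rationality says $2c\le\int_{1/2}^1z-\int_0^{1/2}z$. Hence revenue equals
\begin{equation}\label{eq:rev}
\mathcal R(Z)=\int_{1/2}^1z(v)\bF(z(v))\,dv-\int_0^{1/2}z(v)F(z(v))\,dv
\end{equation}
minus the lowest rent. Maximizing pointwise gives the monopoly cutoffs $(b,a)$.

\begin{lemma}\label{lem:hot}
If the cutoffs of feasible mechanisms converge in distribution to $Z$ as $H\to\infty$, then $\E\psi(Z)\ge0$. Consequently,
\[
\limsup R(H)\le\max\{\mathcal R(Z):\E\psi(Z)\ge0\}.
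\]
\end{lemma}

\begin{proof}
Consider one feasible mechanism, with cutoff $Z_H$. On $B_s$ we have $p_1-p_2\le\theta$. Also $\hat q(\theta)=\Pr(Z_H\le\theta)$ almost everywhere on $\Theta$, and $\hat q\ge0$ below $\Theta$. The right side of \eqref{eq:marg} is therefore at most $\E_{Z_H}[(\delta-\theta+Z_H)^+\one\{Z_H\le\theta\}]$. By Lemma \ref{lem:bal},
\[
\frac{\delta^2}{2}\big(2\sigma_1-1-o(1)\big)\le
\E\int_{Z_H}^{\min\{Z_H+\delta,\bar\theta\}}(\theta^++2\delta)f(\theta)(\delta-\theta+Z_H)\,d\theta .
\]
By uniform continuity of $f$, the right side is at most $\frac{\delta^2}{2}\big(\E[Z_H^+f(Z_H)]+\omega(\delta)\big)$, where $\omega(\delta)\to0$ as $\delta\to0$. Moreover $2\sigma_1-1=\E[\bF(Z_H)-F(Z_H)]$. Thus $\E\psi(Z_H)\ge-\omega(\delta)-o(1)$. Let $H\to\infty$ and then $\delta\to0$.

The second claim follows because the distributions on $\Theta$ form a weakly compact set, on which $\mathcal R$ is continuous.
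\end{proof}

The outcome with cutoffs $(z_1,z_2)$ is the average of two equally weighted posted-price outcomes, with price differences $z_1$ and $z_2$. We call them the \emph{lower} and \emph{upper} components. In each, any prices with the posted difference are safe. The shares satisfy
\begin{equation}\label{eq:excess}
\sigma_1-\sigma_2=\bF(z_2)-F(z_1).
\end{equation}
When this excess is nonnegative, Proposition \ref{prop:gen} applies once we price that mass of sales of $S_1$ in advance.

\begin{proof}[Proof of Theorem \ref{thm:two}]
By symmetry, assume $\bF(a)\ge F(b)$. We have $b<0<a<\bar\theta$ and $af(a)=\bF(a)$. Hence $\psi(a)+\psi(b)=2F(b)-\bF(a)$. If this is negative, the unique maximizer of $\mathcal R$ violates the constraint in Lemma \ref{lem:hot}, and so $\limsup R(H)<R^M$.

Otherwise the excess \eqref{eq:excess} is at most $\bF(a)/2$. Take that mass proportionally from the types $\theta\ge a$ in the upper component, and recommend the prices $(a,0)$. On this part, $a$ is an optimal price for $S_1$ by its definition, and $S_2$ cannot sell at a positive price. Proposition \ref{prop:gen} applies.
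\end{proof}

\subsection{Characterization of the Optimal Cutoffs}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
\textbf{The relaxed solution.} Concavity of $z\bF(z)$ means $2f+zf'\ge0$. Thus $z^2f(z)$ is nondecreasing, and $\psi'=3f+zf'>0$. Log-concavity of $f$ implies that $F$ and $\bF$ are log-concave \cite{BaB}. So $\bF/f$ is nonincreasing, $F/f$ is nondecreasing, and $f'/f\le f/F$. For $\mu\ge0$, put
\[
L_1(z)=-zF(z)+\mu\psi(z),\qquad L_2(z)=z\bF(z)+\mu\psi(z).
\]
Then $L_1'=L_2'-1$, and
\[
\frac{L_2'}{zf}=\frac{3\mu+\bF/f}{z}+\mu\frac{f'}f-1,\qquad
\frac{L_1'}{zf}=\frac{3\mu-F/f}{z}+\mu\frac{f'}f-1 .
\]
The first expression is strictly decreasing. The second is strictly decreasing on the initial interval where $F/f<3\mu$, and negative afterwards. Hence $L_1$ and $L_2$ have unique maximizers $z_1(\mu)$ and $z_2(\mu)$, which are continuous in $\mu$. Any interior stationary point is the maximizer.

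At $\mu=0$ the maximizers are $0$ and $a$, and $\psi(0)+\psi(a)=-\bF(a)<0$. As $\mu\to\infty$, both tend to $\bar\theta$, where $\psi>0$. Fix $\mu>0$ such that $\psi(z_1)+\psi(z_2)=0$. Writing $f_i=f(z_i)$, and similarly for $F$ and $\bF$, this equation reads
\begin{equation}\label{eq:bind}
z_1f_1+z_2f_2=2(\bF_2-F_1).
\end{equation}
As $z\downarrow0$, we have $F/f\to0$ by log-concavity, and $f'/f\ge-2/z$. So $L_1'>0$ near zero, and $z_1>0$. Then \eqref{eq:bind} gives $z_2<\bar\theta$. Since $L_2'(a)>0$, we have $z_2>a$. Since $L_1'(z_2)=-1$, we have $z_1<z_2$. Put $e=z_2f_2-\bF_2>0$. By \eqref{eq:bind},
\begin{equation}\label{eq:room}
\bF_2-e=z_1f_1+2F_1 .
\end{equation}
In particular $z_1f_1<\bF_2<\bF_1$, so $z_1<a$. The first-order conditions give \eqref{eq:cut}.

For any $Z$ with $\E\psi(Z)\ge0$,
\[
\mathcal R(Z)\le\int_0^{1/2}L_1(z(v))\,dv+\int_{1/2}^1L_2(z(v))\,dv\le\tfrac12\big[z_2\bF_2-z_1F_1\big].
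\]
Equality holds exactly when $Z$ takes the values $z_1$ and $z_2$ with equal probability. Any interior solution of \eqref{eq:cut} defines a positive multiplier to which the same argument applies, so the solution is unique.

\textbf{Attainability.} We price two groups of sales of $S_1$ in advance. Masses are stated before multiplication by the component weight $\frac12$. In both groups every consumer has $\theta\ge p_1$, so $S_2$ cannot sell at a positive price. Since $S_1$ serves the whole of both groups, only his price increases need checking.

In the first group, $p_1=z_2$. The group contains all types $\theta\ge z_2$ of the upper component, with $p_2=0$. It also contains a fraction $e/\bF_2$ of the types $\theta\ge z_2$ of the lower component, with $p_2=z_2-z_1$. This fraction is at most one by \eqref{eq:room}. The group has mass $\bF_2+e=z_2f_2$.

At a price $y\in[z_2,\bar\theta]$, revenue is at most $y(\bF(y)+e)$. This function is concave and stationary at $z_2$, so there is no gain. At a price $y>\bar\theta$, only the lower-component consumers above $\theta_0=\max\{z_2,\,y-z_2+z_1\}$ buy. We have $y\le2\theta_0$, and $z\bF(z)$ is nonincreasing above $a$. So revenue is at most
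\[
2\theta_0\bF(\theta_0)\,e/\bF_2\ \le\ 2z_2e\ \le\ z_2(\bF_2+e).
\]

The second group comes from the lower component and has prices $(z_1,0)$. On $[z_1,z_2)$, take the density $z_1^2f_1/\theta^2$, which is at most $f(\theta)$. From the types $\theta\ge z_2$, take proportionally a mass $z_1^2f_1/z_2$. By \eqref{eq:room}, the first group has left enough of them. The group has mass $z_1f_1$. Revenue equals $z_1^2f_1$ at every price in $[z_1,z_2]$, and it is nonincreasing above $z_2$. Again there is no gain.

After weighting, the two groups have mass $(z_1f_1+z_2f_2)/2$. By \eqref{eq:bind}, this is exactly the excess \eqref{eq:excess}. Proposition \ref{prop:gen} shows that the outcome is attainable, and Lemma \ref{lem:hot} then gives the limit of $R(H)$.

Finally, take any asymptotically optimal mechanisms. Every weak limit of their cutoffs solves the relaxed problem, whose solution is unique. By \eqref{eq:rev}, their lowest rents tend to zero. Their allocations and rents therefore converge to those of the outcome with cutoffs $(z_1,z_2)$.
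\end{proof}

\end{document}
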